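\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\xb}{\mathbf x}
\newcommand{\zb}{\mathbf z}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\pb}{\mathbf p}
\newcommand{\gb}{\mathbf g}
\newcommand{\bb}{\mathbf b}
\newcommand{\eb}{\mathbf e}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bpl}{\bbeta_{\mathrm{pl}}}
\newcommand{\norm}[1]{\|#1\|}
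\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Self-training Boosts Every Weak Linear Learner\\ in Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study self-training on a mixture of two unimodal, rotationally symmetric distributions in $\R^d$. Frei, Zou, Chen and Gu proved that, for light-tailed noise, a pseudolabeler with error below a small constant can be improved to excess error $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ unlabeled examples. We show that any linear pseudolabeler with an edge $\gamma>0$ over random guessing is enough. At any constant separation, their algorithm, run with a constant step size and suitable batch sizes, succeeds with probability $1-\delta$ using
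\[
O\Big(\frac{d+\log(1/\delta)}{\varepsilon}+\frac{\log(1/\delta)}{\gamma^2}+d\log\frac1\gamma\Big)
\]
unlabeled examples. With clipping, the same bound holds without any moment assumption. We prove that no algorithm can improve the first two terms, so the bound is optimal up to a constant factor whenever $\varepsilon\le 1/\log d$. We then allow the noise to have an arbitrary unknown covariance, where even for Gaussians efficient unsupervised learning is conjectured to need about $d^2$ examples. For sub-exponential elliptical noise and $\gamma\ge C/\sqrt d$, we show that self-training by least squares needs only $\tilde O(d/\varepsilon+d/\gamma^6)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A self-training algorithm labels unlabeled data with its current classifier, trains on these \emph{pseudolabels}, and repeats. Since the classifier is trained on its own mistakes, it is natural to ask how accurate it must be at the start and how much data the process consumes.

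\citet{frei} gave a finite-sample answer for the mixture model $\xb=y\bmu+\zb$. They took $\norm\bmu=\Theta(1)$ and noise $\zb$ that is isotropic, rotationally symmetric, unimodal and sub-exponential, with upper and lower bounds on its marginal densities. Their main theorem says that weight-normalized gradient descent on pseudolabels reaches excess error $\varepsilon$ in $\tilde O(d/\varepsilon)$ iterations with $\tilde O(d/\varepsilon^2)$ unlabeled examples, provided the initial error is at most a constant $C_{\mathrm{err}}$. This constant is always below $0.005$.\footnote{They take $C_{\mathrm{err}}=R^2/(72C_\ell U')$, where $C_\ell\ge1$ and the planar marginals have density at least $1/U'$ on a disc of radius $R$. Hence $\pi R^2\le U'$ and $C_{\mathrm{err}}\le 1/(72\pi)$.} The theorem thus needs an accurate pseudolabeler and well-separated classes. Its authors asked for better sample complexity guarantees.

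We determine the optimal sample complexity and weaken the assumptions on both the pseudolabeler and the noise. Call $1-2\err$ the \emph{edge} of a classifier. For constant separation and constant failure probability, we prove the following.
\begin{enumerate}
\item[(1)] From any linear pseudolabeler with edge $\gamma>0$, self-training reaches excess error $\varepsilon$ in $O(\log(2/\gamma\varepsilon))$ iterations with $O(d/\varepsilon+\gamma^{-2}+d\log(1/\gamma))$ unlabeled examples. With clipping, this holds for every unimodal, rotationally symmetric noise density, even one without a mean.
\item[(2)] For $\varepsilon\le1/\log d$, this is optimal among all algorithms. The upper and lower bounds also agree in their dependence on the failure probability, and on $\norm\bmu$ when $\norm\bmu\le1$.
\item[(3)] For sub-exponential elliptical noise with an arbitrary unknown covariance, least-squares self-training needs $\tilde O(d/\varepsilon+d/\gamma^6)$ unlabeled examples if $\gamma\ge C/\sqrt d$. The bound does not depend on the condition number.
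\item[(4)] A pseudolabeler good enough for (1) can be trained on $O(1)$ labeled examples, in place of the $O(d)$ used by \citet{frei}.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the guarantees for self-training and the lower bound, and Section~\ref{sec:semi} derives their semi-supervised consequences. Section~\ref{sec:proof} proves the upper bounds from a few lemmas, and Section~\ref{sec:conclusion} lists open questions. All remaining proofs are in the appendices.

\paragraph{Notation.}
Throughout, $d\ge2$, and $\norm\cdot$ is the Euclidean or operator norm. For a classifier $f$ let $\err(f)=\PP(f(\xb)\ne y)$ and $\edge(f)=1-2\err(f)$. A nonzero vector $\bbeta$ is identified with the classifier $\sgn\ip\bbeta\cdot$. We put $s=\norm\bmu$ and $\bar\bmu=\bmu/s$. The angle between $\vb$ and $\bmu$ is $\theta(\vb)$, with the convention $\tan\theta(\vb)=\infty$ if $\ip\vb\bmu\le0$. For a unit vector $\bbeta$ let $P_{\bbeta}=I-\bbeta\bbeta^\top$. The map $\clip_\tau$ is the Euclidean projection onto the centered ball of radius $\tau$, and $\clip_\infty$ is the identity. Unnumbered constants $c,C>0$ may change from line to line, and $\tilde O$ hides logarithmic factors.

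\section{Related Work}\label{sec:related}
The closest work is that of \citet{frei}, from which we take the model, the class of losses and the gradient algorithm. Their analysis treats wrong pseudolabels as a perturbation of the supervised gradient, which is the source of the threshold $C_{\mathrm{err}}$. Other analyses of linear self-training concentrate on Gaussian data. They include the angle recursions of \citet{oymak}, the high-dimensional asymptotics of \citet{takahashi}, and the work of \citet{das} and \citet{javanmard} on retraining from noisy labels.

For spherical \emph{Gaussian} mixtures, the rate $d/\varepsilon$ is known to be attained by spectral methods and to be minimax \citep{li,tifrea}. Global convergence is known for $2$-means \citep{chaudhuri} and for EM \citep{daskalakis,wu}. We claim no novelty for that rate in the Gaussian case, and the $d/\varepsilon$ term of our lower bound follows the approach of \citet{azizyan} and \citet{tifrea}. Beyond Gaussians, \citet{qian} showed that a least-squares variant of EM decreases the angle to $\bmu$ and converges globally for rotation-invariant log-concave noise. Their multivariate result concerns the population iteration, and their finite-sample convergence theorems are one-dimensional. \citet{kalavasis} learn heavy-tailed mixtures with many components from polynomially many examples, under a condition on the characteristic function. To our knowledge, Theorem~\ref{thm:main} is the first bound of order $d/\varepsilon$ for an efficient algorithm that covers all unimodal, rotationally symmetric noise densities.

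Unknown covariance makes the problem harder. \citet{wang} cluster sub-Gaussian elliptical mixtures at a near-optimal rate without a warm start, but they require positive excess kurtosis, which excludes Gaussian noise. For Gaussian noise, \citet{cai} prove local convergence of EM. \citet{davis} give an efficient algorithm that uses $\tilde O(d^2)$ examples, and conjecture that this cannot be substantially improved. They also analyze the iteration in our Algorithm~\ref{alg:ls}, under the name projected power iteration, and prove local convergence when the signal-to-noise ratio diverges. Theorem~\ref{thm:elliptical} applies at every constant signal-to-noise ratio, from a small or even vanishing edge, and with no kurtosis condition.

We borrow several standard devices. Tracking the tangent of the angle, with separate noise bounds along and across the target, comes from the analysis of the noisy power method \citep{hardt}. Geometric batch schedules are common in stochastic optimization \citep{friedlander}. The representation of a unimodal law as a mixture of uniform laws goes back to Khinchin.

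\section{Self-training Boosts Every Weak Linear Learner}\label{sec:main}
Of the distributional assumptions of \citet{frei}, we keep only rotational symmetry and unimodality.

\begin{definition}\label{def:spherical}
A \emph{spherical mixture} with mean $\bmu\ne0$ is the law of $(\xb,y)$, where $y$ is uniform on $\{\pm1\}$, $\xb=y\bmu+\zb$, and $\zb$ is independent of $y$ with a density that is a nonincreasing function of $\norm\zb$. A \emph{scale} of the mixture is any $\rho\ge\norm\bmu$ with $\PP(\norm\zb\le\rho\sqrt d)\ge1/2$.
\end{definition}

Every spherical mixture has a scale. If $\E\zb\zb^\top=I$, Markov's inequality shows that $\rho=\max\{\sqrt2,s\}$ is one. Let $\gamma_*=\edge(\bmu)$ and $G(a)=\PP(|z_1|\le a)$. The following is proved in Appendix~\ref{app:structure}.

\begin{fact}\label{fact}
In a spherical mixture with scale $\rho$, the classifier $\bmu$ is Bayes-optimal and $\gamma_*\ge s/(40\rho)$. If $\theta=\theta(\bbeta)\le\pi/2$, then
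$\edge(\bbeta)=-\edge(-\bbeta)=G(s\cos\theta)\ge\gamma_*\cos\theta$.
\end{fact}

\begin{definition}[\citealp{frei}]
A loss $\ell$ is \emph{well-behaved} with constant $C_\ell\ge1$ if $e^{-t}/C_\ell\le-\ell'(t)\le1$ for all $t>0$.
\end{definition}

This covers the logistic and exponential losses. Given a temperature $\sigma>0$, a clipping radius $\tau\in(0,\infty]$ and a unit vector $\bbeta$, define
\[
\psi(t)=-\ell'(|t|/\sigma)\sgn(t),\qquad
\gb(\bbeta;\xb)=\psi(\ip\bbeta\xb)\,\clip_\tau(P_{\bbeta}\xb).
\]
For $\tau=\infty$, the vector $-\gb/\sigma$ is the gradient of $\ell(\hat y\ip\bbeta\xb/(\sigma\norm\bbeta))$ with pseudolabel $\hat y=\sgn\ip\bbeta\xb$. Algorithm~\ref{alg:gd} is then the algorithm of \citet{frei}, except that the batch size may vary with time.

\begin{algorithm}[ht]
\caption{Self-training by weight-normalized gradient descent}\label{alg:gd}
\begin{algorithmic}[1]
\STATE \textbf{input:} pseudolabeler $\bpl$, parameters $\eta,\sigma,\tau$, batch sizes $B_0,\dots,B_{T-1}$
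\STATE $\bbeta_0=\bpl/\norm\bpl$
\FOR{$t=0,\dots,T-1$}
\STATE Draw fresh unlabeled examples $\xb_1,\dots,\xb_{B_t}$
\STATE $\tilde\bbeta_{t+1}=\bbeta_t+\frac{\eta}{\sigma B_t}\sum_{i=1}^{B_t}\gb(\bbeta_t;\xb_i)$, \quad $\bbeta_{t+1}=\tilde\bbeta_{t+1}/\norm{\tilde\bbeta_{t+1}}$
\ENDFOR
\STATE \textbf{output:} $\bbeta_T$
\end{algorithmic}
\end{algorithm}

We measure both the pseudolabeler and the output against the Bayes edge $\gamma_*$. A pseudolabeler with edge $\gamma$ satisfies the hypothesis below with $r=\gamma/\gamma_*\ge\gamma$.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and let $\ell$ be well-behaved. There are $C>0$ and $q\in(0,1)$, depending only on $K$ and $C_\ell$, with the following property. Consider a spherical mixture with scale $\rho$. Let $\sigma\ge\rho/K$ and $1/K\le\eta\gamma_*s/\sigma\le1$, and assume that either
\begin{enumerate}
\item[(a)] $\tau=3\rho\sqrt d$, or
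\item[(b)] $\tau=\infty$ and $\PP(|z_1|\ge t)\le2e^{-t/(K\rho)}$ for all $t>0$.
\end{enumerate}
Suppose $\edge(\bpl)\ge r\gamma_*$ for some $r\in(0,1]$. For $\varepsilon,\delta\in(0,1)$ put $L=\log(16/\delta)$ and $\Lambda=\rho^2/(\gamma_*s)^2$, so that $1\le\Lambda\le1600(\rho/s)^4$. If
\begin{equation}\label{eq:schedule}
T\ge C\log\frac2{r\varepsilon},\qquad
B_t\ge C\Lambda\Big(d+L+T+q^t\frac L{r^2}+q^{T-t}\frac{d+L}\varepsilon\Big),
\end{equation}
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:gd} satisfies $\edge(\bbeta_T)\ge(1-\varepsilon)\gamma_*$. In particular, $\err(\bbeta_T)\le\err(\bmu)+\varepsilon/2$. With the smallest $T$ and $B_t$ allowed by \eqref{eq:schedule}, the number of unlabeled examples is
\begin{equation}\label{eq:total}
O\Big(\Lambda\Big[\frac{d+L}\varepsilon+\frac L{r^2}+d\log\frac1r\Big]\Big).
\end{equation}
\end{theorem}

The setting of \citet{frei} falls under case (b), with $K$, $\Lambda$ and $r$ all of constant order. There, Theorem~\ref{thm:main} reduces the sample size from $\tilde O(d/\varepsilon^2)$ to $O((d+L)/\varepsilon)$ and the number of iterations from $\tilde O(d/\varepsilon)$ to $O(\log(2/\varepsilon))$. Using a fixed batch size costs at most an extra factor of order $T$. Case (a) includes, for example, multivariate Cauchy noise. To tune the algorithm one needs a scale $\rho$, a lower bound $r$, and the value of $\gamma_*s$ up to a constant factor.

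The first two terms of \eqref{eq:total} are necessary, even for learners that know the noise law and may output nonlinear classifiers.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $s\in(0,1]$, $r\in(0,1/2]$, $\varepsilon\in(0,1/100]$, $\delta\in(0,1/8]$ and $\zb\sim N(0,I)$. A possibly randomized learner receives $\bpl=\eb_1$ and $n$ unlabeled examples, and outputs $f:\R^d\to\{\pm1\}$. Suppose that $\edge(f)\ge(1-\varepsilon)\gamma_*$ with probability at least $1-\delta$ for every $\bmu$ of norm $s$ under which $\edge(\bpl)\ge r\gamma_*$. Then, for an absolute constant $c>0$,
\[
n\ge\frac c{s^4}\Big[\frac{d+\log(1/\delta)}\varepsilon+\frac{\log(1/\delta)}{r^2}\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For these mixtures $\Lambda=O(s^{-4})$. Also $d\log(1/r)\le d\log d+r^{-2}$, as one sees by treating $r\ge1/d$ and $r<1/d$ separately. Thus, if $\varepsilon\le1/\log d$ or $\varepsilon\le1/\log(1/r)$, the two theorems match up to a constant factor in all of $d,\varepsilon,\delta,r$ and $s$.

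We next drop the assumption that the noise is spherical in the observed coordinates.

\begin{definition}\label{def:elliptical}
An \emph{elliptical mixture} with parameter $K\ge1$ is given by $\xb=M(y\bmu+\zb)$, where $M$ is an arbitrary unknown invertible matrix, $(y,\zb)$ is as in Definition~\ref{def:spherical}, $\E\zb\zb^\top=I$, $\PP(|z_1|\ge t)\le2e^{-t/K}$ for all $t>0$, and $1/K\le s\le K$.
\end{definition}

The Bayes classifier is now $M^{-\top}\bmu$, and $\gamma_*$ denotes its edge. The model of \citet{frei} has $M=I$. For general $M$ the covariance of $\xb$ can be any positive definite matrix, including the identity, so principal components need not reveal anything about the labels. We use Algorithm~\ref{alg:ls}, which has no step size or temperature and reuses a single pool of data.

\begin{algorithm}[ht]
\caption{Self-training by least squares}\label{alg:ls}
\begin{algorithmic}[1]
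\STATE \textbf{input:} pseudolabeler $\bbeta_0=\bpl$, unlabeled examples $\xb_1,\dots,\xb_n$
\FOR{$t=0,\dots,T-1$}
\STATE $\bbeta_{t+1}=\arg\min_{\bbeta}\sum_{i=1}^n(\sgn\ip{\bbeta_t}{\xb_i}-\ip\bbeta{\xb_i})^2$
\ENDFOR
\STATE \textbf{output:} $\bbeta_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:elliptical}
For each $K\ge1$ there is $C>0$ such that the following holds for every elliptical mixture with parameter $K$. Let $\varepsilon,\delta\in(0,1)$ and $C/\sqrt d\le\gamma\le1$, and suppose
\[
n\ge Cd\,(\varepsilon^{-1}+\gamma^{-6})\log^3(2n/\delta).
\]
Then with probability at least $1-\delta$, simultaneously for all $\bpl$ with $\edge(\bpl)\ge\gamma$ and all $T\ge C(\gamma^{-2}+\log(1/\varepsilon))$, Algorithm~\ref{alg:ls} achieves $\edge(\bbeta_T)\ge(1-\varepsilon)\gamma_*$.
\end{theorem}

In high dimension, a pseudolabeler with $51\%$ accuracy therefore yields the rate $\tilde O(d/\varepsilon)$, whatever the covariance. The lower limit on $\gamma$ reflects a real effect. For some noise laws, the population update moves a classifier with a very small edge away from the Bayes classifier (Appendix~\ref{app:elliptical}).

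\section{Semi-supervised Learning with Few Labeled Examples via Self-training}\label{sec:semi}
Because a vanishing edge is enough, the supervised stage can use far fewer than $d$ labels. Let $(\xb_i',y_i')_{i\le k}$ be labeled examples, independent of the unlabeled ones. The next theorem is proved in Appendix~\ref{app:semi}.

\begin{theorem}\label{thm:supervised}
Let $\delta\in(0,1)$, $L=\log(16/\delta)$ and $L_d=\log(16d/\delta)$.
\begin{enumerate}
\item[(a)] In a spherical mixture with scale $\rho$, let $\bpl=\frac1k\sum_iy_i'\clip_{3\rho\sqrt d}(\xb_i')$. If $j\ge L$ and $k\ge C(\rho/s)^2j$ for a suitable absolute constant $C$, then $\edge(\bpl)\ge\gamma_*/(5\sqrt{1+d/j})$ with probability at least $1-\delta$.
\item[(b)] In an elliptical mixture, let $\hat S=\frac1n\sum_i\xb_i\xb_i^\top$ and $\bpl=\hat S^{-1}\frac1k\sum_iy_i'\xb_i'$. There are $c,C>0$, depending only on $K$, such that if $CL_d\le k\le d$ and $n\ge Cd\log^3(4n/\delta)$, then $\edge(\bpl)\ge c\sqrt{k/(dL_d)}$ with probability at least $1-\delta$.
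\end{enumerate}
\end{theorem}

Taking $j=L$ in (a) gives $L/r^2=25(d+L)$ and $\log(1/r)=O(\log d)$ in Theorem~\ref{thm:main}. In (b), the edge exceeds the threshold of Theorem~\ref{thm:elliptical} once $k/L_d$ is a large enough constant. That theorem is uniform over $\bpl$, so the same unlabeled pool can be used in both stages. A union bound gives the following.

\begin{corollary}\label{cor}
Supervised initialization followed by self-training reaches excess error $\varepsilon$ with probability at least $1-2\delta$ using
\begin{enumerate}
\item[(a)] $O(L)$ labeled and $O((d+L)/\varepsilon+d\log d)$ unlabeled examples, in any spherical mixture with $\rho/s=O(1)$;
\item[(b)] $k$ labeled and $\tilde O(d/\varepsilon+d^4/k^3)$ unlabeled examples, for any $k$ with $CL_d\le k\le d$, in any elliptical mixture with $K=O(1)$.
\end{enumerate}
\end{corollary}

It is classical that a few labels suffice to name clusters that have already been found \citep{castelli,tifrea}. Part (a) shows that equally few suffice when they are used first, to train the pseudolabeler. In part (b), take $\varepsilon$ to be a small constant and $k=d^{0.9}$. Then $\tilde O(d^{1.3})$ unlabeled examples are enough. For Gaussian noise, the labeled sample is too small to learn from by itself \citep{li}, and the unlabeled sample is far below the conjectured $d^2$ barrier of \citet{davis}.

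\section{Proof of Main Results}\label{sec:proof}
Theorem~\ref{thm:main} rests on the relation
\[
\E\,\gb(\bbeta;\xb)=h\,P_{\bbeta}\bmu,\qquad h=\Theta(\edge(\bbeta)).
\]
Wrong pseudolabels shorten the expected update, but they do not rotate it. As a result, a step of constant size shrinks $\tan\theta$ by a constant factor everywhere in the open hemisphere around $\bmu$. The precise statement is proved in Appendix~\ref{app:gradient}.

\begin{lemma}\label{lem:gradient}
In the setting of Theorem~\ref{thm:main}, there are $c_1\in(0,1]$ and $C_1>0$, depending only on $K$ and $C_\ell$, such that the following hold for every unit vector $\bbeta$.
\begin{enumerate}
\item[(i)] If $\ip\bbeta\bmu\ge0$, then $\E\gb(\bbeta;\xb)=hP_{\bbeta}\bmu$ with $c_1\edge(\bbeta)\le h\le\edge(\bbeta)$.
\item[(ii)] Let $w\ge1$, $B\ge d+w$ and $\bxi=\frac1B\sum_{i=1}^B\gb(\bbeta;\xb_i)-\E\gb(\bbeta;\xb)$. With probability at least $1-4e^{-w}$,
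\[
|\ip\bxi{\bar\bmu}|\le C_1\rho\sqrt{w/B},\qquad\norm\bxi\le C_1\rho\sqrt{(d+w)/B}.
\]
\end{enumerate}
\end{lemma}

The next lemma describes how much noise a step can tolerate. When the angle is close to $\pi/2$, only the component of the noise along $\bmu$ has to be very small. This is why $r^{-2}$ is not multiplied by $d$ in \eqref{eq:total}.

\begin{lemma}\label{lem:perturb}
Let $\alpha\in(0,1]$, $u>0$, $\tan\theta(\pb)\le u/(1+\alpha)$ and $X=\ip\pb{\bar\bmu}$. If $|\ip\bxi{\bar\bmu}|\le\alpha X/8$ and $\norm\bxi\le\alpha uX/8$, then $\tan\theta(\pb+\bxi)\le(1-\alpha/4)u$.
\end{lemma}
\begin{proof}
The component of $\pb+\bxi$ along $\bar\bmu$ is at least $(1-\alpha/8)X>0$. Since $1/(1+\alpha)\le1-\alpha/2$, the orthogonal component has norm at most $(1-3\alpha/8)uX$. Finally, $1-3\alpha/8\le(1-\alpha/4)(1-\alpha/8)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\theta_t=\theta(\bbeta_t)$, $m_t=\cos\theta_t$, $c_0=c_1/K$ and $q=1-c_0/4$. Decompose $\tilde\bbeta_{t+1}=\pb_t+\bxi_t$, where $\pb_t$ is the conditional mean given $\bbeta_t$.

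\emph{The expected step.} Suppose $m_t>0$. Lemma~\ref{lem:gradient}(i), the condition on $\eta$ and Fact~\ref{fact} give
\begin{equation}\label{eq:lambda}
\pb_t=\bbeta_t+\lambda_t(\bar\bmu-m_t\bbeta_t),\qquad
c_0m_t\le c_0\frac{\edge(\bbeta_t)}{\gamma_*}\le\lambda_t\le1,
\end{equation}
where $\lambda_t=\eta hs/\sigma$. The component of $\pb_t$ along $\bar\bmu$ is
\[
X_t=m_t+\lambda_t(1-m_t^2)\ge\max\{m_t,\lambda_t\},
\]
and its orthogonal component has norm $(1-\lambda_tm_t)\sin\theta_t\le1$. Therefore
\begin{equation}\label{eq:contract}
\tan\theta(\pb_t)\le\frac{1-c_0m_t^2}{1-c_0m_t^2+c_0}\tan\theta_t\le\frac{\tan\theta_t}{1+c_0}.
\end{equation}

\emph{The noise.} Define
\[
\bar u=\frac6{c_0r},\qquad
u_t=\max\big\{\bar uq^t,\ \min\{1,\sqrt\varepsilon\,q^{t-T}\}\big\},\qquad
w_t=L+\min\{t,T-t\}.
\]
Then $u_{t+1}\ge qu_t$, and $u_T=\sqrt\varepsilon$ if $C$ is large enough. Moreover,
\begin{align*}
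w_t\max\{1,u_t^2\}&\le L+T+(L+t)q^{2t}\bar u^2,\\
(d+w_t)\max\{1,u_t^{-2}\}&\le d+L+T+(d+L+T-t)q^{2(T-t)}/\varepsilon.
\end{align*}
Since $\sup_{j\ge0}(1+j)q^j<\infty$, taking $C$ large in \eqref{eq:schedule} makes both right-hand sides at most any prescribed constant multiple of $B_t/\Lambda$. Also $\eta\rho/\sigma\le\sqrt\Lambda$. We apply Lemma~\ref{lem:gradient}(ii) conditionally on $\bbeta_t$ with $w=w_t$. Except with probability $4e^{-w_t}$,
\begin{equation}\label{eq:noise}
|\ip{\bxi_t}{\bar\bmu}|\le\frac{c_0}{12}\min\{1,u_t^{-1}\},\qquad
\norm{\bxi_t}\le\frac{c_0}{12}\min\{1,u_t\}.
\end{equation}
The failure probabilities sum to at most $8e^{-L}/(1-e^{-1})\le\delta$. From now on we assume \eqref{eq:noise} for all $t<T$.

\emph{The induction.} We claim that $\tan\theta_t\le u_t$ for $1\le t\le T$. The pseudolabeler has positive edge, so $m_0>0$, and \eqref{eq:lambda} gives $X_0\ge\lambda_0\ge c_0r$. By \eqref{eq:noise}, $|\ip{\bxi_0}{\bar\bmu}|\le1/\bar u\le c_0r/2$ and $\norm{\bxi_0}\le1$. Since $q\ge3/4$,
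\[
\tan\theta_1\le\frac4{c_0r}\le q\bar u\le u_1.
\]
Now let $\tan\theta_t\le u_t$. Then $X_t\ge m_t\ge\min\{1,u_t^{-1}\}/\sqrt2$. As $\sqrt2/12<1/8$, inequalities \eqref{eq:contract} and \eqref{eq:noise} verify the hypotheses of Lemma~\ref{lem:perturb} with $\alpha=c_0$ and $u=u_t$. Hence $\tan\theta_{t+1}\le qu_t\le u_{t+1}$, which proves the claim. At time $T$ we get $1-\cos\theta_T\le\tan^2\theta_T\le\varepsilon$, and Fact~\ref{fact} gives $\edge(\bbeta_T)\ge(1-\varepsilon)\gamma_*$.

\emph{The sample size.} For the smallest admissible schedule, summing the geometric series gives
\[
\textstyle\sum_tB_t=O\big(\Lambda[T(d+L+T)+L/r^2+(d+L)/\varepsilon]\big).
\]
This implies \eqref{eq:total}, because $T=O(\log(1/r)+1/\varepsilon)$ and $T\le T^2=O(r^{-2}+1/\varepsilon)$.
\end{proof}

We turn to Theorem~\ref{thm:elliptical}. Replacing $\xb$ by $M^{-1}\xb$ and $\bbeta$ by $M^\top\bbeta$ preserves all predictions and commutes with Algorithm~\ref{alg:ls}. In the analysis we may therefore take $M=I$. Put
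\[
S=\E\xb\xb^\top=I+\bmu\bmu^\top,\qquad\bb(\bbeta)=\E[\sgn(\ip\bbeta\xb)\xb],
\]
and let $\hat S$ and $\hat\bb(\bbeta)$ be the corresponding sample averages. The algorithm iterates $\bbeta\mapsto\hat S^{-1}\hat\bb(\bbeta)$, a map that depends only on the direction of $\bbeta$. Its population version is $\pb(\bbeta)=S^{-1}\bb(\bbeta)$. We need two lemmas, proved in Appendices~\ref{app:elliptical} and~\ref{app:uniform}. Their constants depend only on $K$.

\begin{lemma}\label{lem:cubic}
Let $\zb$ be as in Definition~\ref{def:elliptical}. For $a>0$ put $A=G(a)$ and $D=\E[|z_1|\ind(|z_1|>a)]$. There are $c_2,C_2>0$ such that $A\ge C_2/\sqrt d$ implies $A-aD\ge c_2A^3$.
\end{lemma}

\begin{lemma}\label{lem:uniform}
Let $M=I$. There is $C_3>0$ such that if $n\ge C_3d\log^3(2n/\delta)$, then with probability at least $1-\delta$,
\[
\norm{\hat S-S}\le\frac12,\qquad
\sup_{\bbeta\ne0}\norm{\hat S^{-1}\hat\bb(\bbeta)-\pb(\bbeta)}\le C_3\sqrt{\frac{d\log^3(2n/\delta)}n}.
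\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
\emph{The population step.} Let $\bbeta$ be a unit vector with $m=\cos\theta(\bbeta)>0$. Let $a=sm$, and define $A$ and $D$ as in Lemma~\ref{lem:cubic}. Then $A=\edge(\bbeta)$ and $0\le D\le1$. The vector $y\xb$ has the law of $\bmu+\zb$, and $P_{\bbeta}\zb$ has conditional mean zero given $\ip\bbeta\zb$. Hence
\[
\bb(\bbeta)=\E[\sgn(a+\ip\bbeta\zb)(\bmu+\zb)]=A\bmu+D\bbeta.
\]
Using $S^{-1}=I-\bmu\bmu^\top/(1+s^2)$, we obtain
\begin{equation}\label{eq:ls}
\pb(\bbeta)=D\bbeta+\nu\bar\bmu,\qquad\nu=\frac{s(A-aD)}{1+s^2},\qquad
\ip{\pb(\bbeta)}{\bar\bmu}=\frac{sA+Dm}{1+s^2}\ge\frac A{2K}.
\end{equation}
Fact~\ref{fact} with $\rho=\max\{\sqrt2,s\}$ gives $A\ge\gamma_*m\ge m/(60K)$. By Lemma~\ref{lem:cubic}, there is thus $c_3\in(0,1]$ such that, whenever $A\ge C_2/\sqrt d$, we have $\nu\ge c_3m^3$ and
\begin{equation}\label{eq:lscontract}
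\ip{\pb(\bbeta)}{\bar\bmu}\ge c_3m,\qquad
\tan\theta(\pb(\bbeta))=\frac{D\sin\theta(\bbeta)}{Dm+\nu}\le\frac{\sin\theta(\bbeta)}{m+\nu}\le\frac{\tan\theta(\bbeta)}{1+c_3m^2}.
\end{equation}

\emph{The induction.} We work on the event of Lemma~\ref{lem:uniform}. On it, every update is within $\Delta=c'\min\{\gamma^3,\sqrt\varepsilon\}$ of its population version, where $c'$ can be made as small as we wish by enlarging $C$. Define
\[
u_1=\frac{8K}\gamma,\qquad\alpha_t=\frac{c_3}{1+u_t^2},\qquad u_{t+1}=\max\{\sqrt\varepsilon,(1-\alpha_t/4)u_t\},
\]
so that $\sqrt\varepsilon\le u_t\le u_1$. We claim that $\tan\theta(\bbeta_t)\le u_t$ for all $t\ge1$.

For $t=1$, take $\Delta\le\gamma/(4K)$. By \eqref{eq:ls}, the component of $\bbeta_1$ along $\bar\bmu$ is at least $\gamma/(4K)$ and its orthogonal component has norm at most $2$, as required.

If the claim holds at time $t$, then $\cos\theta(\bbeta_t)\ge(1+u_t^2)^{-1/2}\ge\gamma/(16K)$. So $\edge(\bbeta_t)\ge\gamma/(960K^2)\ge C_2/\sqrt d$ for large $C$, and \eqref{eq:lscontract} applies. It gives $\tan\theta(\pb(\bbeta_t))\le u_t/(1+\alpha_t)$ and, for small enough $c'$,
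\[
\frac{\alpha_t}8\ip{\pb(\bbeta_t)}{\bar\bmu}\min\{1,u_t\}
\ge\frac{c_3^2\min\{1,u_t\}}{8(1+u_t^2)^{3/2}}
\ge\frac{c_3^2}{24}\min\{u_1^{-3},\sqrt\varepsilon\}\ge\Delta.
\]
Lemma~\ref{lem:perturb} now proves the claim at time $t+1$.

\emph{The number of iterations.} While $u_t\ge1$, we have $u_{t+1}^2\le\max\{\varepsilon,u_t^2-c_3/8\}$. Once $u_t\le1$, we have $u_{t+1}\le\max\{\sqrt\varepsilon,(1-c_3/8)u_t\}$. Hence $u_T=\sqrt\varepsilon$ for all $T\ge C(\gamma^{-2}+\log(1/\varepsilon))$. Fact~\ref{fact} converts this into the bound on the edge, as in the previous proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In spherical mixtures, self-training needs only a linear pseudolabeler that beats random guessing. It attains the optimal sample complexity for $\varepsilon\le1/\log d$, and with clipping it needs no moment assumption. With an unknown covariance, a small constant edge already gives a sample complexity nearly linear in the dimension.

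Two gaps remain. Our lower bound does not contain the term $d\log(1/r)$ of \eqref{eq:total}, which matters only at coarse accuracy. That term comes from drawing a fresh batch at every step, and reusing data might remove it. We also do not claim that the power $\gamma^{-6}$ in Theorem~\ref{thm:elliptical} is optimal. Finding the right power would clarify how labeled and unlabeled data trade off for efficient algorithms.

\appendix
\section{Proofs from Section~\ref{sec:main}}
We use the following standard results; see \citet{vershynin} for (T1) and (T2), and \citet[Chapter~2]{blm} for (T3).
\begin{enumerate}
\item[(T1)] The average of $B$ i.i.d.\ variables of sub-exponential norm at most $H$ is within $CH(\sqrt{w/B}+w/B)$ of its mean with probability at least $1-2e^{-w}$. If the sub-Gaussian norm is at most $H$, the term $w/B$ can be dropped.
\item[(T2)] The unit sphere of $\R^d$ has a subset $\mathcal N$ of size at most $5^d$ such that $\norm\bxi\le2\max_{\vb\in\mathcal N}\ip\vb\bxi$ for all $\bxi$. A coordinate of a uniform point on this sphere has sub-Gaussian norm $O(d^{-1/2})$.
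\item[(T3)] Two square-integrable, coordinatewise nonincreasing functions of independent real variables have nonnegative covariance (Harris's inequality).
\end{enumerate}

\subsection{Structure of the noise and proof of Fact~\ref{fact}}\label{app:structure}
Draw a point uniformly from the region under the graph of the density of $\zb$. Given its height, $\zb$ is uniform on a centered ball. We may thus write $\zb=R\bzeta$, where $\bzeta$ is uniform on the unit ball and $R>0$ is independent of $\bzeta$. Fix a unit vector $\bbeta$, and let
\[
\omega=\sqrt{1-\norm{P_{\bbeta}\bzeta}^2},\qquad W=R\omega.
\]
Conditionally on $(R,\omega)$, the variables $\ip\bbeta\zb$ and $P_{\bbeta}\zb$ are independent. The first is uniform on $[-W,W]$, and the second is uniform on a centered sphere in $\bbeta^\perp$ of radius at most $R$. In particular,
\begin{equation}\label{eq:G}
G(a)=\E\min\{a/W,1\}.
\end{equation}

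Let $\mathcal E=\{R\le2\rho\sqrt d,\ \omega\le\sqrt{6/d}\}$. The event $\norm\zb\le\rho\sqrt d$ implies $R\le2\rho\sqrt d$ or $\norm\bzeta\le1/2$. Hence $\PP(R\le2\rho\sqrt d)\ge1/2-2^{-d}\ge1/4$. Also $\E\omega^2=1-\frac{d-1}{d+2}=\frac3{d+2}$, so $\PP(\omega^2\le6/d)\ge1/2$. By independence,
\begin{equation}\label{eq:E}
\PP(\mathcal E)\ge1/8,\qquad\text{and on $\mathcal E$,}\quad W\le5\rho,\quad\norm{P_{\bbeta}\zb}+s\le3\rho\sqrt d.
\end{equation}

\begin{proof}[Proof of Fact~\ref{fact}]
If $\ip\bmu\xb\ge0$, then $\norm{\xb-\bmu}\le\norm{\xb+\bmu}$, so the label $+1$ is at least as likely as $-1$. The opposite case is symmetric, which proves Bayes optimality. For a unit vector $\bbeta$ with $a=\ip\bbeta\bmu\ge0$, we have $\edge(\bbeta)=\E\sgn(a+z_1)=G(a)$, and negating $\bbeta$ negates the edge. By \eqref{eq:G}, $G$ is concave with $G(0)=0$, so $G(s\cos\theta)\ge G(s)\cos\theta$. Finally, \eqref{eq:G} and \eqref{eq:E} give $G(s)\ge\frac18\cdot\frac s{5\rho}$.
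\end{proof}

\subsection{Proof of Lemma~\ref{lem:gradient}}\label{app:gradient}
We first show that clipping shrinks a mean without rotating it.

\begin{lemma}\label{lem:clip}
Let $\wb$ be uniform on a centered sphere in a subspace that contains $\vb$. Then $\E\clip_\tau(\vb+\wb)=\kappa\vb$ for some $\kappa\in[0,1]$. One can take $\kappa=1$ if $\norm\vb+\norm\wb\le\tau$.
\end{lemma}
\begin{proof}
If $\vb=0$, the mean vanishes by symmetry and we take $\kappa=1$. Otherwise the mean is invariant under all orthogonal maps of the subspace that fix $\vb$, so it equals $\kappa\vb$ for some real $\kappa$. Since $\E\clip_\tau(\wb)=0$,
\[
\kappa\norm\vb^2=\E\ip{\clip_\tau(\vb+\wb)-\clip_\tau(\wb)}\vb.
\]
Projection onto a convex set is monotone and $1$-Lipschitz, so the right-hand side lies in $[0,\norm\vb^2]$. If $\norm\vb+\norm\wb\le\tau$, nothing is clipped.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
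The function $\gb(\bbeta;\cdot)$ is even, so $\gb(\bbeta;\xb)$ has the law of $\gb(\bbeta;\bmu+\zb)$.

(i) Let $a=\ip\bbeta\bmu\in[0,\rho]$. Because $\psi$ is odd,
\[
\Psi:=\E[\psi(a+\ip\bbeta\zb)\mid R,\omega]=\frac1{2W}\int_{a-W}^{a+W}\psi(t)\,dt=\frac1{2W}\int_{|a-W|}^{a+W}\psi(t)\,dt.
\]
The last interval lies in $[0,\infty)$ and has length $2\min\{a,W\}$. Thus $0\le\Psi\le\min\{a/W,1\}$. On $\mathcal E$ we have $a+W\le6\rho\le6K\sigma$, so there $\Psi\ge C_\ell^{-1}e^{-6K}\min\{a/W,1\}$.

By Lemma~\ref{lem:clip} and \eqref{eq:E},
\[
\E[\clip_\tau(P_{\bbeta}\bmu+P_{\bbeta}\zb)\mid R,\omega]=\kappa P_{\bbeta}\bmu,
\]
where $\kappa\in[0,1]$, and $\kappa=1$ on $\mathcal E$. Conditional independence gives $\E\gb=hP_{\bbeta}\bmu$ with $h=\E[\kappa\Psi]$. By \eqref{eq:G}, $h\le G(a)=\edge(\bbeta)$. Both $\min\{a/(R\omega),1\}$ and $\ind(\mathcal E)$ are nonincreasing in the independent variables $R$ and $\omega$. Hence, by (T3),
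\[
h\ge\frac{e^{-6K}}{C_\ell}\E[\min\{a/W,1\}\ind(\mathcal E)]\ge\frac{e^{-6K}}{8C_\ell}G(a).
\]

(ii) For a unit vector $\vb$, the bound $|\psi|\le1$ and the Lipschitz property of clipping give
\[
|\ip\vb{\gb(\bbeta;\bmu+\zb)}|\le\rho+|\ip\vb{\clip_\tau(P_{\bbeta}\zb)}|.
\]
In case (a), the last term is at most $3\rho\sqrt d\,|\ip\vb\wb|$, where $\wb=P_{\bbeta}\zb/\norm{P_{\bbeta}\zb}$ is uniform on the unit sphere of $\bbeta^\perp$. By (T2), it has sub-Gaussian norm $O(\rho)$. In case (b), it has the law of $\norm{P_{\bbeta}\vb}\,|z_1|$. In both cases $\ip\vb\gb$ has sub-exponential norm $O(K\rho)$. Apply (T1) to $\vb=\bar\bmu$ with parameter $w$, and to every $\vb\in\mathcal N$ with parameter $w+d\log5\le2B$. A union bound and (T2) complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\phi$ be the standard Gaussian density on $\R^d$. The unlabeled law $\mathcal P_{\bmu}$ has density $e^{-s^2/2}\phi(\xb)\cosh\ip\bmu\xb$. Consider two means $\bmu,\bmu'$ of norm $s$ at angle $\vartheta<\pi$.

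\emph{Divergence.} Let $H(b)=\E\log\cosh(b+sz_1)$. This function is even and $H''\le1$, so $H'(b)\le b$ for $b\ge0$. Therefore
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathcal P_{\bmu}\|\mathcal P_{\bmu'})=H(s^2)-H(s^2|\cos\vartheta|)\le\tfrac12s^4\sin^2\vartheta.
\end{equation}

\emph{Separation.} The edges of a classifier $f$ under the two means sum to
\[
e^{-s^2/2}\int f(\xb)\phi(\xb)\big(\sinh\ip\bmu\xb+\sinh\ip{\bmu'}\xb\big)\,d\xb.
\]
This is maximized by $f=\sgn\ip{\bmu+\bmu'}\cdot$, with value $2G(s\cos(\vartheta/2))$. On $[0,1]$ we have $G'\ge e^{-1/2}G'(0)\ge e^{-1/2}\gamma_*/s$. Also $1-\cos(\vartheta/2)\ge\frac12\sin^2(\vartheta/2)=\norm{\bar\bmu-\bar\bmu'}^2/8$. So if $\norm{\bar\bmu-\bar\bmu'}\ge4\sqrt\varepsilon$, then
\[
G(s\cos(\vartheta/2))\le(1-2e^{-1/2}\varepsilon)\gamma_*<(1-\varepsilon)\gamma_*,
\]
and no classifier succeeds for both means. By Fact~\ref{fact}, the learner's guarantee applies whenever $\ip{\bar\bmu}{\eb_1}\ge r$. The learner therefore identifies the true mean, with error probability at most $\delta$, within any family of such directions that is $4\sqrt\varepsilon$-separated.

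\emph{Testing.} We use two standard bounds \citep[Chapter~2]{tsybakov}. Suppose $N$ laws can be told apart from $n$ examples with error probability at most $\delta$. If each has divergence at most $\chi$ from a common reference law, Fano's inequality gives $(1-\delta)\log N\le n\chi+\log2$. If $N=2$ and one law has divergence at most $\chi$ from the other, the Bretagnolle--Huber inequality gives $n\chi\ge\log(1/(4\delta))$. For $\delta\le1/8$, this is at least $\frac13\log(1/\delta)$.

For $\vb$ in the unit ball of $\eb_1^\perp$, let
\[
\bar\bmu_{\vb}=\sqrt{1-64\varepsilon\norm\vb^2}\,\eb_1+8\sqrt\varepsilon\,\vb.
\]
Its first coordinate is at least $0.6\ge r$. By \eqref{eq:kl}, $\mathcal P_{s\bar\bmu_{\vb}}$ has divergence at most $32s^4\varepsilon$ from $\mathcal P_{s\eb_1}$. A maximal $1/2$-separated set of vectors $\vb$ has at least $2^{d-1}$ elements, by comparison of volumes, and the corresponding directions are $4\sqrt\varepsilon$-separated. Fano's inequality gives
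\[
32ns^4\varepsilon\ge\big(\tfrac78(d-1)-1\big)\log2\ge\tfrac d4\log2.
\]
The pair $\vb\in\{0,\eb_2\}$ gives $32ns^4\varepsilon\ge\frac13\log(1/\delta)$.

Finally, take the directions $r\eb_1\pm\sqrt{1-r^2}\,\eb_2$. They are at distance at least $\sqrt3\ge4\sqrt\varepsilon$, while $\sin^2\vartheta=4r^2(1-r^2)$. Hence $2ns^4r^2\ge\frac13\log(1/\delta)$. Averaging the three lower bounds on $n$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:cubic}}\label{app:elliptical}
Set $c_2=(20K^2)^{-3}/160$ and $C_2=\sqrt{2/c_2}$. Since $A\le1$, the hypothesis forces $d\ge5$. If $a\le A/2$, then $D\le1$ gives $A-aD\ge A/2\ge c_2A^3$. So assume $a>A/2$.

Write $z_1=QV$ with $Q=\norm\zb/\sqrt d$. Then $Q$ and $V$ are independent, $\E Q^2=\E V^2=1$, and $V$ has density $f_d(v)\propto(1-v^2/d)_+^{(d-3)/2}$. Let $F(b)=\PP(|V|\le b)$. Since $((d-v^2)f_d(v))'=-(d-1)vf_d(v)$, for every $b\ge0$ we have
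\begin{equation}\label{eq:tail}
\E[|V|\ind(|V|>b)]=\frac{2(d-b^2)f_d(b)}{d-1}\le\frac d{d-1}\,2f_d(b).
\end{equation}
Chebyshev's inequality gives $3/4\le F(2)\le4f_d(0)$. For $v\in[0,1]$, Bernoulli's inequality gives $f_d(v)\ge f_d(0)/2\ge3/32$, and so
\[
-f_d'(v)=\frac{(d-3)v}{d-v^2}f_d(v)\ge\frac{3v}{80}.
\]
As $f_d'\le0$ on $[0,\infty)$, integration by parts yields
\begin{equation}\label{eq:gap}
F(b)-2bf_d(b)=-2\int_0^bvf_d'(v)\,dv\ge\frac{\min\{b,1\}^3}{40}.
\end{equation}
Let $J=\E[Q^2\min\{a/Q,1\}^3]$. Conditioning on $Q$ and using \eqref{eq:tail} and \eqref{eq:gap} with $b=a/Q$, we get
\[
aD\le\frac d{d-1}\E\Big[Q^2\cdot\frac{2a}Qf_d\Big(\frac aQ\Big)\Big]\le\frac d{d-1}\Big(\E[Q^2F(a/Q)]-\frac J{40}\Big).
\]
Now $\E Q^4\le\E z_1^4\le48K^4$, because $\E V^4\ge1$. Both $-Q^2$ and $F(a/Q)$ are nonincreasing in $Q$, so (T3) gives $\E[Q^2F(a/Q)]\le\E Q^2\cdot\E F(a/Q)=A$. Therefore
\[
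A-aD\ge\frac J{40}-\frac A{d-1}.
\]
The fourth moment bound also gives $\E[Q^2\ind(Q\le10K^2)]\ge1-48/100\ge1/2$. On the event $Q\le10K^2$ we have $\min\{a/Q,1\}\ge A/(20K^2)$. Thus $J/40\ge2c_2A^3$. Finally, $A\ge C_2/\sqrt d$ gives $A/(d-1)\le2A/d\le c_2A^3$.\qed

\medskip
The lemma fails without a lower bound on $A$. If $\zb$ is uniform on the ball of radius $\sqrt{d+2}$, then $z_1$ has density $f_{d+2}$. The identity in \eqref{eq:tail} then gives $aD/A\to(d+2)/(d+1)>1$ as $a\downarrow0$. So $\nu<0$ in \eqref{eq:ls} for small $a$, and the population update increases the angle to $\bmu$.

\section{Proofs from Section~\ref{sec:semi}}\label{app:semi}
\begin{proof}[Proof of Theorem~\ref{thm:supervised}]
(a) Let $\tau=3\rho\sqrt d$. Each summand of $\bpl$ has the law of $\clip_\tau(\bmu+\zb)$. Condition on $\norm\zb$ and apply Lemma~\ref{lem:clip}. Since $\PP(\norm\zb\le\rho\sqrt d)\ge1/2$, the mean is $\kappa\bmu$ with $\kappa\in[1/2,1]$. For a unit vector $\vb$,
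\[
|\ip\vb{\clip_\tau(\bmu+\zb)}|\le\rho+\tau|\ip\vb{\zb/\norm\zb}|,
\]
which has sub-Gaussian norm $O(\rho)$. Let $\bxi=\bpl-\kappa\bmu$. By (T1) and (T2), with probability at least $1-4e^{-L}$,
\[
|\ip\bxi{\bar\bmu}|\le C'\rho\sqrt{L/k}\le\frac s4,\qquad
\norm\bxi\le C'\rho\sqrt{(d+L)/k}\le\frac s4\sqrt{1+d/j},
\]
where $C'$ is absolute and we take $C\ge16C'^2$. Hence $\ip\bpl{\bar\bmu}\ge s/4$ and $\norm\bpl\le\frac54s\sqrt{1+d/j}$. Fact~\ref{fact} gives the claim.

(b) The vector $M^\top\bpl$ does not depend on $M$, so take $M=I$. By Lemma~\ref{lem:uniform}, with probability at least $1-\delta/2$ the eigenvalues of $\hat S^{-1}$ lie in $[(K^2+2)^{-1},2]$. Condition on such an $\hat S$. We have $\bpl=\hat S^{-1}(\bmu+\bar\zb)$, where $\bar\zb$ is an average of $k$ independent copies of $\zb$. Apply (T1) with $w=L_d$ to the $d$ coordinates of $\bar\zb$ and to $\ip{\hat S^{-1}\bar\bmu}{\bar\zb}$. With probability at least $1-\delta/2$,
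\[
\ip\bpl{\bar\bmu}\ge\frac1{K(K^2+2)}-C'\sqrt{L_d/k},\qquad
\norm\bpl\le2K+C'\sqrt{dL_d/k},
\]
where $C'$ depends only on $K$. For $CL_d\le k\le d$, this gives $\cos\theta(\bpl)\ge c\sqrt{k/(dL_d)}$. We conclude by Fact~\ref{fact} and $\gamma_*\ge1/(60K)$.
\end{proof}

\section{Remaining Proofs}\label{app:uniform}
\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Put $L'=\log(2n/\delta)$. For large $C_3$ we have $n\ge d$ and $L'\ge1$. For every unit vector $\vb$, the variable $\ip\vb\xb$ has sub-exponential norm $O(K)$. Hence $\E\cosh(2\lambda\ip\vb\xb)\le e^{C\lambda^2}$ for $0<\lambda\le c$.

Fix such a $\vb$ and let $Z_{\vb}=n\sup_{\bbeta}\ip\vb{\hat\bb(\bbeta)-\bb(\bbeta)}$. Homogeneous halfspaces have VC dimension $d$. By Sauer's lemma, applied separately to the positive and the negative entries, the vector $(\sgn\ip\bbeta{\xb_i})_{i\le n}$ takes at most $(n+1)^{2d}$ values. We symmetrize with independent uniform signs $\varsigma_i$ and bound the supremum by a sum over these values:
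\[
\E e^{\lambda Z_{\vb}}\le\E\sup_{\bbeta}\exp\Big(2\lambda\sum_{i=1}^n\varsigma_i\sgn(\ip\bbeta{\xb_i})\ip\vb{\xb_i}\Big)
\le(n+1)^{2d}\big(\E\cosh(2\lambda\ip\vb\xb)\big)^n.
\]
Take $\lambda=\sqrt{dL'/n}\le c$. The right-hand side is then at most $e^{CdL'}$. Markov's inequality and a union bound over $\vb\in\mathcal N$ show that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:b}
\sup_{\bbeta}\norm{\hat\bb(\bbeta)-\bb(\bbeta)}\le C\sqrt{dL'/n}.
\end{equation}

Next, a union bound over coordinates gives $\PP(\norm\xb^2>H)\le\delta/(3n)$ for $H=CdL'^2$. Let $Y_i=\xb_i\xb_i^\top\ind(\norm{\xb_i}^2\le H)$. Then $\hat S=\frac1n\sum_iY_i$ with probability at least $1-\delta/3$. By Cauchy--Schwarz and the bounded fourth moments of $\ip\vb\xb$, we have $\norm{S-\E Y_1}\le C/\sqrt n$. For i.i.d.\ positive semidefinite matrices of norm at most $H$, the matrix Bernstein inequality \citep[Theorem~5.4.1]{vershynin} gives
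\[
\Big\|\frac1n\sum_iY_i-\E Y_1\Big\|\le C\Big(\sqrt{\frac{H\norm{\E Y_1}w}n}+\frac{Hw}n\Big)
\]
with probability at least $1-2de^{-w}$. Take $w=\log(6d/\delta)\le2L'$ and note that $\norm{\E Y_1}\le1+K^2$. With probability at least $1-2\delta/3$, and for large $C_3$,
\begin{equation}\label{eq:S}
\norm{\hat S-S}\le C\sqrt{dL'^3/n}\le1/2.
\end{equation}
Since $S\succeq I$, it follows that $\norm{\hat S^{-1}}\le2$. Also $\norm{\pb(\bbeta)}\le\norm{\bb(\bbeta)}\le\norm S^{1/2}\le1+K$. The lemma now follows from \eqref{eq:b}, \eqref{eq:S} and the identity
\[
\hat S^{-1}\hat\bb(\bbeta)-\pb(\bbeta)=\hat S^{-1}\big[\hat\bb(\bbeta)-\bb(\bbeta)+(S-\hat S)\pb(\bbeta)\big].\qedhere
\]
\end{proof}

\end{document}
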